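# The Sharp Geometric Resolution of a Fixed Domain Approach to Neumann Problems

Claude

*Autonomous unpublished manuscript*

**Summary.** We study the penalized fixed domain formulation of Neittaanmäki and Tiba for the Neumann problem $-\Delta y+y=f$, in dimension $d\ge2$, with $f$ continuous and non-constant. On smooth domains satisfying a two-sided ball condition of small radius $\rho$, the worst state error has the exact order $\varepsilon\rho^{-5}$ for penalty parameters $\varepsilon\le\rho^5$. If $\varepsilon\to0$ and $\varepsilon\rho^{-5}\to\infty$, then every square integrable function is a limit of penalized states.

## 1 Introduction

A boundary value problem in a variable domain can be solved in a larger, fixed one by letting a control act outside the true domain. We refer to [HHK93, NT95, BD03, GH11] for several forms of this idea. Neittaanmäki and Tiba [NT08] applied it to optimal design under Neumann conditions. They proved that their penalized formulation converges for each given smooth shape, and left open its approximation properties when the shape is the unknown.

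Let $D\subset\mathbb R^d$, $d\ge2$, be a bounded smooth domain. Let $\mathcal O$ be the family of connected open sets $\Omega$ of class $C^\infty$ with $\bar\Omega\subset D$, and put $L=-\Delta+1$. The design problem is

$$\operatorname*{Min}_{\Omega\in\mathcal O}\int_\Omega j(x,y_\Omega(x))\,dx \tag{1}$$

subject to

$$Ly_\Omega=f\ \text{ in }\Omega,\qquad \partial_ny_\Omega=0\ \text{ on }\partial\Omega. \tag{2}$$

The method replaces $y_\Omega$ in (1) by the *penalized state* $y_\Omega^\varepsilon\in H^2(D)$. This is the optimal state of

$$\operatorname*{Min}_{u\in L^2(D)}\Big\{J=\int_Du^2\,dx+\frac1\varepsilon\int_{\partial\Omega}(\partial_ny)^2\,d\sigma\Big\}, \tag{3}$$

$$Ly=f+(1-\chi_\Omega)u\ \text{ in }D,\qquad \partial_ny=0\ \text{ on }\partial D. \tag{4}$$

These are relations (19)–(21) of [NT08] for the operator $L$, with the level function $g$ of $\Omega$ normalized by $|\nabla g|=1$ on $\partial\Omega$.

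We say that $\Omega$ satisfies the *ball condition* of radius $\rho$ at a boundary point if two open balls of radius $\rho$ touch there, one in $\Omega$ and one in its complement. For $0<\rho\le1$, let $\mathcal O_\rho$ consist of the $\Omega\in\mathcal O$ that satisfy it everywhere on $\partial\Omega$ and have $\operatorname{dist}(\Omega,\partial D)\ge\rho$. Thus $\rho$ is the size of the smallest admissible detail.

For every non-constant $f\in C(\bar D)$, we show that the method resolves details down to the size $\varepsilon^{1/5}$ and no further.

- For small $\rho$ and $\varepsilon\le\rho^5$, the largest error $y^\varepsilon_\Omega-y_\Omega$ over $\mathcal O_\rho$ has the exact order $\varepsilon\rho^{-5}$, in both $L^2(\Omega)$ and $H^1(\Omega)$ (Theorems 1 and 2).
- Take any $\Omega_0\in\mathcal O$ on which $f$ is non-constant, and any $w\in L^2(\Omega_0)$. For small $\varepsilon$, a perforation of small volume brings the penalized state as close to $w$ as we wish, while the true state stays close to $y_{\Omega_0}$. Its details are no smaller than a fixed multiple of $\varepsilon^{1/5}$ (Theorem 3).

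For constant $f$ the method is exact, so this case has to be excluded.

The closest shape-uniform estimate known to us is due to Murea and Tiba [MT20, Prop. 3.2]. It concerns a related planar scheme, going back to [Tib18], in which the penalty is added to the design cost. They obtain an $H^1$ error $O(\varepsilon^{1/4})$ for level functions that are bounded in $C^2$ and uniformly nondegenerate, which keeps the geometric scale fixed. We know of no earlier lower bound or density result for (3), (4).

Section 2 gives the upper bound. Section 3 constructs the domains and proves the lower bound. Section 4 contains the density theorem and its consequence for (1), and Section 5 concludes. We write $|\cdot|_X$ for the norm of $L^2(X)$.

## 2 A Uniform Error Estimate

The optimal control $u$ vanishes in $\Omega$. With $y=y_\Omega^\varepsilon$, the Euler equation gives

$$\int_{\partial\Omega}\partial_ny\,\partial_nZ\,d\sigma=-\varepsilon\int_Du\,LZ\,dx\qquad\forall Z\in H^2_0(D)\text{ with }LZ=0\text{ in }\Omega. \tag{5}$$

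We need the scaled form of some standard inequalities.

**Lemma 1.** *Let $\Gamma$ be a union of components of $\partial\Omega$ on which the ball condition of radius $r\le1$ holds. Put $N=\{x\in\Omega\mid\operatorname{dist}(x,\Gamma)<r\}$ and $[v]=r^{-1}|v|_N+|\nabla v|_N$. Then*

$$|v|_\Gamma\le Cr^{1/2}[v]\qquad\forall v\in H^1(N). \tag{6}$$

*If $z\in H^2(N)$ and $\partial_nz=q$ on $\Gamma$, with $q\in H^1(N)$, then $z$ has an $H^2$ extension across $\Gamma$. Its exterior part $Z$ vanishes at distance greater than $r/2$ from $\Gamma$ and satisfies*

$$|LZ|_{\mathbb R^d\setminus\Omega}\le C\big(|Lz|_N+r^{-1}[z]+[q]\big). \tag{7}$$

*The constants depend only on $d$.*

*Proof.* Dilate so that $r=1$. In cylinders of fixed size, $\Gamma$ is then a graph whose $C^{1,1}$ norm is bounded in terms of $d$. We apply in these cylinders the trace theorem, the local $H^2$ estimate for the Neumann problem for $\Delta$, and extension by reflection [Gri85, Ch. 1, 2]. A partition of unity with bounded overlap gives $|v|_\Gamma\le C|v|_{H^1(N)}$ and

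$$|Z|_{H^2}\le C\big(|\Delta z|_N+|z|_{H^1(N)}+|q|_{H^1(N)}\big).$$

Scaling back yields (6) and (7). ∎

In particular, suppose that $Le=0$ in $\Omega$ and $\partial_ne=0$ on $\partial\Omega\setminus\Gamma$. Testing with $e$ and using (6), we get

$$|e|_{H^1(\Omega)}\le Cr^{-1/2}|\partial_ne|_\Gamma. \tag{8}$$

**Theorem 1.** *For $f\in L^2(D)$, $\Omega\in\mathcal O_\rho$ and $\varepsilon>0$, we have*

$$\min J\le C\rho^{-4}|f|_D^2,\qquad |y^\varepsilon_\Omega-y_\Omega|_{H^1(\Omega)}\le C\varepsilon\rho^{-5}|f|_D, \tag{9}$$

*where $C$ depends only on $d$.*

*Proof.* Since $|y_\Omega|_{H^1(\Omega)}\le|f|_D$, Lemma 1 extends $y_\Omega$ to an admissible state. Its penalty is zero and its control has norm at most $C\rho^{-2}|f|_D$. This proves the first inequality.

Put $e=y^\varepsilon_\Omega-y_\Omega$, and solve $Lz=0$ in $\Omega$, $\partial_nz=e$ on $\partial\Omega$. By (6) and (8), $|z|_{H^1(\Omega)}\le C\rho^{-1}|e|_{H^1(\Omega)}$. By (7), $z$ has an extension $Z\in H^2_0(D)$ with $|LZ|_D\le C\rho^{-3}|e|_{H^1(\Omega)}$. Now (5) gives

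$$|e|^2_{H^1(\Omega)}=\int_{\partial\Omega}e\,\partial_ny^\varepsilon_\Omega\,d\sigma\le\varepsilon|u|_D|LZ|_D\le C\varepsilon\rho^{-5}|f|_D|e|_{H^1(\Omega)}.\qquad∎$$

*Remark 1.* Obtaining the order $\varepsilon$ by duality is familiar from Tikhonov regularization [EHN96]. The power of $\rho$ can be understood from a stack of layers of $\Omega$ separated by walls, all of thickness $\rho$. A unit jump across the walls costs $\rho^{-4}$ per unit volume in the first term of (3). Removing the jump takes a flux of order $\rho$ on an area of order $\rho^{-1}$, which costs $\rho/\varepsilon$. The two costs balance at $\varepsilon=\rho^5$.

## 3 Domains with Combs and Small Holes

From now on $f\in C(\bar D)$. We fix $\Omega_0\in\mathcal O$ and denote by $S$ the solution operator of (2) in $\Omega_0$. If $f$ is non-constant on $\Omega_0$, then $Sf\ne f$: otherwise $f$ would be harmonic with zero normal derivative.

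The construction uses two effects known in homogenization. Weakly connected interpenetrating sets carry different limit states [MK06], and fluxes through many small holes produce a volume source [CD88]. We prove the versions needed here.

We first build a comb. For an integer $m\ge2$, let

$$T^0=\{x\in[-8m,8m]^d\mid |x_1|\le2,\text{ or }|x_2-8k|\le2\text{ for some integer }k,\ |k|<m\}.$$

Let $\omega$ be a smooth even probability density with support $[-1,1]$, non-increasing on $[0,1]$. Let $\gamma$ be the convolution of $\chi_{T^0}$ with $\prod_l\omega(x_l)$. As $m$ varies, the restrictions of $\gamma$ to unit lattice cubes form a finite family, up to translation. By Sard's theorem they have common regular values $0<t_1<t_2<1$. Put

$$T=\{\gamma>t_2\},\qquad K=\{\gamma\ge t_1\}.$$

The function $\gamma$ is even in $x_1$ and non-increasing in $|x_1|$. Hence every point outside $K$ starts a ray, parallel to the $x_1$ axis, that avoids $K$. Also, every point of $T$ is joined within $T$ to the star-shaped section $T\cap\{x_1=0\}$, so $T$ is connected.

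Away from the back $\{|x_1|\le3\}$ and from the faces of the cube, the comb is flat. There,

$$T=\{s<s_1\},\qquad K=\{s\le s_2\},\qquad s=\operatorname{dist}(x_2,8\mathbb Z), \tag{10}$$

with constants $1<s_1<s_2<3$. Through the wall $K\setminus T$ we drill one channel of fixed shape, with rounded edges, inside the ball of radius 2 about $o=(6,2,0,\dots,0)$. Let $M$ be the remaining compact wall. Its complement is smooth and connected. By the finiteness noted above, it satisfies the ball condition with a radius $c_0\le1$ independent of $m$.

Next, let $A\subset\Omega_0$ be a finite, possibly empty, union of disjoint closed balls. Let $a$ be continuous and positive on $A$, and zero elsewhere. Let $\xi_i$ be finitely many distinct points of $\Omega_0\setminus A$. For small $\eta>0$ and

$$0<R\le\exp(-\eta^{-d-1}),\qquad 0<h\le\eta^d, \tag{11}$$

we obtain a domain $\Omega\in\mathcal O$ by removing from $\Omega_0$ the following sets.

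- **Walls.** We remove each $M_i=\xi_i+RM$, with $m=\lfloor\eta/(8R)\rfloor-1$. We define $T_i,K_i,o_i$ by the same scaling. The $2R$-neighborhood of $K_i$ lies in the cube $Q_i=\xi_i+(-\eta,\eta)^d$. The scaled form of (10) holds in $\xi_i+(\eta/4,\eta/2)\times(-3\eta/4,3\eta/4)^{d-1}$.
- **Holes.** From each cell $Y\subset A$ of the lattice $h\mathbb Z^d$, with center $x_Y$, we remove the closed concentric ball of radius $r_Y=\eta h\,a(x_Y)^{1/(d-1)}$.

The removed volume is $O(\eta^d)$. Let $\Sigma$ be the union of the boundaries of the holes and $\sigma_d$ the area of the unit sphere. Put

$$P=\sigma_d\eta^{d-1}/h,\qquad \mu=P^{-1}d\sigma|_\Sigma .$$

Each sphere has $\mu$-mass $a(x_Y)h^d$, so $\mu\rightharpoonup a\,dx$ as $\eta\to0$. Integrating along radii, we bound the mean of $\varphi^2$ on this sphere by $Ch^{-d}|\varphi|^2_{Y\cap\Omega}+Chr_Y^{1-d}|\nabla\varphi|^2_{Y\cap\Omega}$. Since $h^2\eta^{1-d}\le1$, summation gives

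$$\int\varphi^2d\mu\le C|\varphi|^2_{H^1(\Omega)}. \tag{12}$$

**Lemma 2.** *Consider any sequence of parameters satisfying (11), with $\eta\to0$. Assume that $\int q_\eta^2\,d\mu\le C$ and $q_\eta\mu\rightharpoonup v\,dx$, where $v\in L^2(A)$. Let $z_\eta$ solve*

$$Lz_\eta=f\ \text{ in }\Omega,\qquad\partial_nz_\eta=q_\eta/P\ \text{ on }\Sigma,\qquad\partial_nz_\eta=0\ \text{ on }\partial\Omega\setminus\Sigma, \tag{13}$$

*and let $z=S(f+v)$. Then $|z_\eta|_{H^1(\Omega)}\le C$, $|z_\eta-z|_\Omega\to0$, and for each $i$*

$$|z_\eta-z(\xi_i)|_{Q_i\setminus K_i}+|z_\eta-f(\xi_i)|_{K_i\cap\Omega}=o(\eta^{d/2}). \tag{14}$$

*Proof.* The $H^1$ bound follows from (12). Fix a ball $B$ centered at $\xi_i$ whose closure lies in $\Omega_0\setminus A$ and contains no other $\xi_l$. By interior estimates, $z_\eta$ is bounded in $C^1$ near $\partial B$. The weak maximum principle then bounds $z_\eta$ uniformly in $B\cap\Omega$.

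Extend $z_\eta$ into each hole by reflection, after subtracting its mean on the surrounding annulus of width $r_Y$, and add the mean back. This preserves the $H^1$ bound. A subsequence converges weakly in $H^1$ and strongly in $L^2$ outside every neighborhood of the points $\xi_i$.

Since the removed volume tends to zero, the limit satisfies the weak Neumann problem with source $f+v$ for smooth test functions vanishing near these points. Points have zero $H^1$ capacity when $d\ge2$, so the limit is $z$ and the whole sequence converges. Together with the bounds near $\xi_i$, this gives $|z_\eta-z|_\Omega\to0$, and $z_\eta\to z$ uniformly on $\partial B$.

To prove (14), we drop the index $i$. Solve $L\zeta=f$ in $B$ with $\zeta=z_\eta$ on $\partial B$. Then $\zeta\to z$ uniformly, and $\nabla\zeta$ is uniformly bounded near $\xi$. Put $e=z_\eta-\zeta$. Let $\beta$ be a cutoff equal to 1 on $Q$, supported in the doubled cube $Q'$, with $|\nabla\beta|\le C/\eta$. Let $\bar e$ be the mean of $e$ on $Q'\setminus Q$.

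Test (13) with $e$, extended by zero outside $B$, and test the equation of $\zeta$ with $(1-\beta)e$ and with $\beta$. We obtain

$$|e|^2_{H^1(B\cap\Omega)}=\int_{B\cap\Omega}\beta\big[(f-\zeta)e-\nabla\zeta\cdot\nabla e\big]-\int_{Q'\setminus Q}(e-\bar e)\nabla\zeta\cdot\nabla\beta-\bar e\int_B(f-\zeta)\beta.$$

By the Cauchy–Schwarz and Poincaré inequalities, each term is at most $C\eta^{d/2}|e|_{H^1(B\cap\Omega)}$. Thus $|e|_{H^1(B\cap\Omega)}\le C\eta^{d/2}$.

Every point of $Q\setminus K$ is joined to $\partial B$, where $e=0$, by a segment parallel to the $x_1$ axis that avoids $K$. Integration along these segments gives

$$|e|^2_{Q\setminus K}\le C\eta|\nabla e|^2_{B\setminus K}\le C\eta^{d+1}.$$

This settles the first term of (14).

For the second term, let $\theta$ be the logarithmic cutoff equal to 0 in $B(o,2R)$ and to 1 outside $B(o,\sqrt R)$. Then $\int|\nabla\theta|^2\le C/|\log R|\le C\eta^{d+1}$. The function $\chi_T\theta^2(z_\eta-f(\xi))$ belongs to $H^1(\Omega)$, because $\theta$ vanishes on the channel. Using it in (13), with the uniform bound on $z_\eta$, we find

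$$|\theta(z_\eta-f(\xi))|_T^2\le|f-f(\xi)|_Q^2+C\eta^{d+1}=o(\eta^d).$$

The ball $B(o,\sqrt R)$ has measure $o(\eta^d)$, and (14) follows. ∎

**Theorem 2.** *Let $f\in C(\bar D)$ be non-constant. There are $c,\rho_0>0$ such that, for every $\rho\le\rho_0$, some $\Omega\in\mathcal O_\rho$ satisfies*

$$|y^\varepsilon_\Omega-y_\Omega|_\Omega\ge c\,\varepsilon\rho^{-5}\qquad\text{for all }0<\varepsilon\le\rho^5. \tag{15}$$

*Proof.* Choose $\Omega_0$ on which $f$ is non-constant. After a translation and possibly a change of sign, we have $0\in\Omega_0$ and $f(0)>Sf(0)$. We use a single comb at $\xi=0$ and no holes.

Write $x'$ for the variables other than $x_2$, and $L'=1-\Delta_{x'}$. Fix a nonzero smooth $\varphi_1\ge0$ with compact support in $\Pi=(1/4,1/2)\times(-1/2,1/2)^{d-2}$, and put $\varphi(x')=\varphi_1(x'/\eta)$. We work in the slabs

$$x'\in\eta\Pi,\qquad s=|x_2/R-8k|<4,\qquad |8kR|\le\eta/2.$$

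Let $X_-$, $X$ and $X_+$ be the parts of these slabs where $s$ belongs to $(s_1-1,s_1)$, $(s_1,s_2)$ and $(s_2,s_2+1)$, respectively. Define

$$I(y)=\int_{X_-}\varphi y\,dx-\int_{X_+}\varphi y\,dx.$$

We have $\int_{X_-}\varphi=\int_{X_+}\varphi\ge c\eta^d$. Since (14) holds along every sequence satisfying (11), we can fix $\eta$ so that $I(y_\Omega)\ge c_1>0$ for all small $R$. Constants may now depend on $\eta$.

Take $R=\rho/c_0$, so that $\Omega\in\mathcal O_\rho$ for small $\rho$. Put $y=y_\Omega^\varepsilon$ and $e=y-y_\Omega$. Since $\varepsilon\le R^5$, Theorem 1 and elliptic regularity in $D$ give

$$|u|_D+|y|_{H^2(D)}\le CR^{-2},\qquad|\partial_ny|_{\partial\Omega}\le CR^{1/2},\qquad|y|_{H^1(\Omega)}\le C. \tag{16}$$

Integration in $x_2$ also gives $|y|_X\le C(|y|_\Omega+R|\nabla y|_D)\le CR^{-1}$.

We now construct a test function for (5). Let $b$ be the $C^1$ function equal to 1 for $s\le s_1$, equal to 0 for $s\ge s_2$, and cubic in between. There, $b'''$ is a constant $c_2>0$. Let $b_1$ be smooth, equal to $s^2/2$ for $s\le s_1$ and to 0 for $s\ge s_2$. Put

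$$Z_0=b(s)\varphi+R^2b_1(s)L'\varphi$$

in the slabs, and $Z_0=0$ elsewhere. Then $LZ_0=O(R^2)$ in $\Omega$ and $\partial_nZ_0=R\psi$ on $\partial\Omega$. Here $\psi=s_1L'\varphi$ in the parts $\{s<s_1\}$ of the slabs, and $\psi=0$ in the rest of $\Omega$. Notice that $\psi\in C^\infty(\bar\Omega)$, $\partial_n\psi=0$ and $|L\psi|_\Omega\le C$.

Solve $LZ_1=-LZ_0$ in $\Omega$ with $\partial_nZ_1=0$, and extend $Z_1$ by Lemma 1, so that $|LZ_1|_D\le C$. The sum $Z=Z_0+Z_1$ is admissible in (5), and

$$LZ=-R^{-2}\chi_X\varphi\,b''+O(1)\quad\text{in }L^2(D).$$

We insert $u=-\partial_2^2y+L'y-f$ and move $L'$ onto $\varphi$. By (16) and the bound on $|y|_X$,

$$\int_Du\,LZ\,dx=R^{-2}\int_X\varphi\,b''\,\partial_2^2y\,dx+O(R^{-3}).$$

Integrate twice by parts in $x_2$ in the last integral. The faces of $X$ have total area $O(R^{-1})$, so the boundary terms containing $\partial_2y$ are $O(1)$ by (16). The remaining terms are

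$$c_2R^{-1}\Big(\int_{\{s=s_1\}}\varphi y\,d\sigma-\int_{\{s=s_2\}}\varphi y\,d\sigma\Big)=c_2R^{-2}I(y)+O(R^{-1}),$$

where we used $|\nabla y|_\Omega\le C$. Hence $\int_Du\,LZ=c_2R^{-4}I(y)+O(R^{-3})$.

By Green's formula, the left-hand side of (5) equals $R\int_\Omega e\,L\psi$. Since $I(y)\ge c_1-C|e|_\Omega$, we infer

$$C|e|_\Omega\ge\varepsilon R^{-5}\big(c_1c_2-C|e|_\Omega-CR\big).$$

As $\varepsilon R^{-5}\le1$, this proves (15) for small $R$. ∎

*Remark 2.* If $\rho^5<\varepsilon\le\rho_0^5$, then $\mathcal O_\rho\supset\mathcal O_{\varepsilon^{1/5}}$ and the worst error is at least $c$. Thus, as $\varepsilon,\rho\to0$, the states converge uniformly on $\mathcal O_\rho$ if and only if $\varepsilon\rho^{-5}\to0$.

We also obtain the size of the best constant, uniform on $\mathcal O_\rho$, in the estimate $|\partial_ny_\Omega^\varepsilon|_{\partial\Omega}\le C\varepsilon^{1/2}$ of [NT08, Prop. 1]. It has the exact order $\rho^{-2}$, by (9) and by (8), (15) with $\varepsilon=\rho^5$.

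## 4 A Density Result

The holes act as a source whose cost is weighted by $1/a$. A comb at $\xi_i$ acts as a constraint $y(\xi_i)=f(\xi_i)$. This leads to the problem

$$\operatorname*{Min}_{v\in L^2(A)}\Big\{\int_A\frac{v^2}{a}\,dx\ \Big|\ S(f+v)(\xi_i)=f(\xi_i)\text{ for all }i\Big\}. \tag{17}$$

Let $G$ be the Green function of $S$. A feasible $v$ is optimal if $v=ap$ for some linear combination $p$ of the functions $G(\cdot,\xi_i)$. As the weight $a$ is at our disposal, only the sign of $p$ matters.

Such sign arguments are known for weighted least squares problems with a fixed matrix, whose solutions stay bounded as the weights vary [Ste89]. Here we may also vary $A$ and the points $\xi_i$, and the resulting states are dense. The last part of the following proof adapts the duality and unique continuation argument of approximate controllability [Lio68].

**Lemma 3.** *Let $f$ be non-constant on $\Omega_0$, $w\in L^2(\Omega_0)$ and $\tau>0$. There are finitely many disjoint closed balls $B_k\subset\Omega_0$, numbers $\alpha_k\ne0$, points $\xi_i\in\Omega_0\setminus\bigcup B_k$ and numbers $\lambda_i$ such that the functions*

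$$v=\sum\alpha_k\chi_{B_k},\qquad y^*=S(f+v),\qquad p=\sum\lambda_iG(\cdot,\xi_i)$$

*satisfy*

$$|y^*-w|_{\Omega_0}<\tau,\qquad y^*(\xi_i)=f(\xi_i),\qquad \alpha_kp>0\ \text{ on }B_k. \tag{18}$$

*Proof.* We first arrange that $y^*-f$ has a nodal domain away from the sources. Put $z_0=Sf-f$, a nonzero element of $C(\bar\Omega_0)$.

Let $U$ be either a small ball compactly contained in $\Omega_0$, or a thin inner collar of $\partial\Omega_0$. Put $\Gamma_U=\partial U\cap\Omega_0$ and solve

$$L\psi_0=0\ \text{ in }U,\qquad\psi_0=-z_0\ \text{ on }\Gamma_U,\qquad\partial_n\psi_0=0\ \text{ on }\partial U\cap\partial\Omega_0 .$$

Suppose that $z_0+\psi_0$ vanished identically for all small balls and for one collar. Then $z_0$ would be a smooth solution of the homogeneous Neumann problem, hence zero. So there are sets $U$ of arbitrarily small measure with $z_0+\psi_0\not\equiv0$. Changing the signs of $f$ and $w$ if necessary, we may assume that $z_0+\psi_0$ is positive somewhere.

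Lower the data on $\Gamma_U$ by a small constant $t\in(0,1)$, and call the new solution $\psi_t$. Then $z_0+\psi_t=-t$ on $\Gamma_U$, while $z_0+\psi_t>0$ at some point $\bar x\in U$. Moreover, $|\psi_t|\le\max|z_0|+1$ by the maximum principle. The compact set

$$E=\{x\in\bar U\mid z_0+\psi_t\ge-t/2\}$$

does not meet $\Gamma_U$.

Take a smooth cutoff $0\le\beta\le1$, supported in $\bar U\setminus\Gamma_U$ and equal to 1 near $E\cup(\partial U\cap\partial\Omega_0)$. If $U$ is small enough, there is $\tilde\psi\in C_c^\infty(\Omega_0\setminus\bar U)$ such that $\psi=\beta\psi_t+\tilde\psi$ satisfies $|Sf+\psi-w|_{\Omega_0}<\tau$. We have $\psi=S(L\psi)$, and $L\psi=0$ near $E$.

By Vitali's covering theorem, $L\psi$ can be approximated in $L^{d+1}(\Omega_0)$ by functions $v=\sum\alpha_k\chi_{B_k}\neq0$, with disjoint closed balls $B_k\subset\Omega_0\setminus E$. Then $Sv$ approximates $\psi$ uniformly. We choose $v$ so that $|y^*-w|_{\Omega_0}<\tau$, $|Sv-\psi|<t/2$ and $y^*(\bar x)>f(\bar x)$. The set

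$$V=\{x\in E\cap\Omega_0\mid y^*(x)>f(x)\}$$

is nonempty, and $z_0+\psi_t>-t/2$ on $\bar V$. Hence $\bar V\cap\Omega_0$ lies in the interior of $E$. It follows that $V$ is open and that $y^*=f$ on $\partial V\cap\Omega_0$.

It remains to find $p$ with poles on $\partial V\cap\Omega_0$. Put $A=\bigcup B_k$. If no such $p$ exists, the span of the corresponding Green functions misses the open convex cone $\{p\in C(A)\mid\alpha_kp>0\text{ on each }B_k\}$. The Hahn–Banach theorem gives a measure $\nu\ne0$ on $A$, with $\alpha_k\nu\ge0$ on $B_k$, such that

$$\zeta(x)=\int_AG(\xi,x)\,d\nu(\xi)$$

vanishes on $\partial V\cap\Omega_0$.

The function $\zeta$ is smooth in $\bar\Omega_0\setminus A$. It satisfies $L\zeta=\nu$ in distributions and $\partial_n\zeta=0$ on $\partial\Omega_0$. Testing with $\chi_V\zeta\in H^1(\Omega_0)$ shows that $\zeta=0$ in $V$. By analyticity, $\zeta=0$ in the connected set $\Omega_0\setminus A$.

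Finally, take $\varphi\in C_c^\infty(\Omega_0)$ equal to $e^{x_1}$ near $B_k$ and to zero near the other balls. Then $L\varphi=0$ near $A$, so

$$\int_{B_k}e^{x_1}d\nu=\int_{\Omega_0}\zeta\,L\varphi\,dx=0.$$

Since $\nu$ has one sign on each $B_k$, we get $\nu=0$, a contradiction. ∎

**Theorem 3.** *Let $f\in C(\bar D)$ be non-constant on $\Omega_0\in\mathcal O$, and let $w\in L^2(\Omega_0)$, $\tau>0$. There are $\kappa,\varepsilon_0>0$ such that, for every $\varepsilon\le\varepsilon_0$, some $\Omega\in\mathcal O_{\kappa\varepsilon^{1/5}}$ contained in $\Omega_0$ satisfies*

$$\operatorname{meas}(\Omega_0\setminus\Omega)<\tau,\qquad|y_\Omega-y_{\Omega_0}|_\Omega<\tau,\qquad|y^\varepsilon_\Omega-w|_\Omega<\tau. \tag{19}$$

*Proof.* Take the objects of Lemma 3. We use the domains of Section 3 with $A=\bigcup B_k$ and $a=v/p$ on $A$.

Let $z^*$ solve (13) with $q_\eta=p$. Since $p\mu\rightharpoonup v\,dx$ and $y^*(\xi_i)=f(\xi_i)$, Lemma 2 shows that

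$$\delta(\eta):=\eta+\sup_{R,h}\ \eta^{-d}\sum_i|z^*-f(\xi_i)|^2_{Q_i\cap\Omega}\longrightarrow0\quad\text{as }\eta\to0,$$

where the supremum is over (11). Put $\Lambda=\delta^{-1/2}$, so that $\Lambda\to\infty$ and $\Lambda\le\eta^{-1/2}$. We link the parameters by

$$\varepsilon=R^5,\qquad h=\sigma_d\eta^{2d-1}R/\Lambda.$$

Then

$$PR=\Lambda\eta^{-d},\qquad\varepsilon P=\Lambda\eta^{-d}R^4. \tag{20}$$

Consider any sequence with $\eta\to0$ and $R\le\exp(-\eta^{-d-1})$. It eventually satisfies (11). We claim that $|y^\varepsilon_\Omega-y^*|_\Omega\to0$.

*Step 1: the optimal cost.* We extend $z^*$ to an admissible state by using Lemma 1 on each part of $\partial\Omega$.

- Across $\partial\Omega_0$ we use a fixed radius. The contribution to $\int u^2$ is $O(1)$.
- In each hole we subtract the mean of $z^*$ over the surrounding annulus, extend with $r=r_Y$, and add the mean back. By Poincaré's inequality, the smoothness of $p$ near $A$ and $P\ge1$, the holes together contribute $O((\eta h)^{-2})$.
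- In $M_i$ we do the same with the constant $f(\xi_i)$ and $r=c_0R$. The contribution is $O(R^{-2}+R^{-4}\eta^d\delta)$.

By (20), the sum of these contributions, multiplied by $\varepsilon P$, is at most $C\Lambda^3\eta^{-5d}R^2+C\delta^{1/2}$. This tends to zero. The penalty term of $z^*$, multiplied by $\varepsilon P$, equals $\int p^2d\mu$.

Now let $[u,y]$ be the optimal pair, and put $q_\eta=P\partial_ny$ on $\Sigma$. Comparison with $z^*$ gives

$$\varepsilon P|u|_D^2+P|\partial_ny|^2_{\partial\Omega\setminus\Sigma}+\int q_\eta^2\,d\mu\le\int_Aap^2\,dx+o(1). \tag{21}$$

*Step 2: compactness.* On a subsequence, the measures $q_\eta\mu$ converge weakly. By the Cauchy–Schwarz inequality, their limit is a functional on $L^2(a\,dx)$ of norm at most $(\int_Aap^2)^{1/2}$. It therefore has the form $aq\,dx$, with

$$\int_Aaq^2\,dx\le\int_Aap^2\,dx. \tag{22}$$

Let $z_\eta$ be given by (13), and let $z=S(f+aq)$. We apply (8) with $\Gamma=\partial\Omega\setminus\Sigma$ and $r=c_0R$. By (20) and (21),

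$$|y-z_\eta|^2_{H^1(\Omega)}\le\frac{C}{PR}=o(\eta^d).$$

Hence $|y-z|_\Omega\to0$, and (14) holds with $y$ in place of $z_\eta$.

*Step 3: the constraints in (17).* Elliptic regularity in $D$, together with (20) and (21), gives

$$R^4|y|^2_{H^2(D)}\le CR^4+C\eta^d/\Lambda=o(\eta^d).$$

By (10), the middle layers $\{s<1\}$ of the flat teeth contain a set $E_i\subset T_i$, of measure at least $c\eta^d$, such that $E_i\pm4Re_2\subset Q_i\setminus K_i$. Here $e_2$ is the second coordinate vector. We have

$$|y(\cdot+4Re_2)-2y+y(\cdot-4Re_2)|_{E_i}\le CR^2|y|_{H^2(D)}=o(\eta^{d/2}).$$

By (14), the left-hand side equals $2|z(\xi_i)-f(\xi_i)|(\operatorname{meas}E_i)^{1/2}+o(\eta^{d/2})$. Therefore $z(\xi_i)=f(\xi_i)=y^*(\xi_i)$.

*Step 4: identification of the limit.* Since $z-y^*=S(a(q-p))$, Step 3 yields

$$\int_Aa(q-p)p\,dx=\sum_i\lambda_i(z-y^*)(\xi_i)=0.$$

With (22), this gives $\int_Aa(q-p)^2\le0$. Thus $q=p$ and $z=y^*$ for every convergent subsequence, which proves the claim.

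Lemma 2 with zero flux also gives $|y_\Omega-y_{\Omega_0}|_\Omega\to0$. Since the sequence was arbitrary, there is one $\eta$ for which (19) holds for all sufficiently small $R=\varepsilon^{1/5}$. For this $\eta$, the period $h$ is a fixed multiple of $R$, so the radii $r_Y$ are bounded below by a fixed multiple of $R$. Hence $\Omega\in\mathcal O_{\kappa R}$ with $\kappa$ independent of $R$. ∎

We return to the design problem. Let $\mathcal V$ be the infimum in (1). Given $\rho=\rho(\varepsilon)\to0$, put

$$\mathcal V_\varepsilon=\inf_{\Omega\in\mathcal O_\rho}\int_\Omega j(x,y^\varepsilon_\Omega)\,dx,\qquad\mathcal V_*=\int_D\min\Big\{0,\inf_{s\in\mathbb R}j(x,s)\Big\}dx\in[-\infty,0].$$

The number $\mathcal V_*$ is the value of (1) when the state equation is deleted.

**Corollary 1.** *Let $f\in C(\bar D)$ be non-constant. Let $j\in C(\bar D\times\mathbb R)$ satisfy $|j(x,s)-j(x,t)|\le C(1+|s|+|t|)|s-t|$. As $\varepsilon\to0$,*

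$$\mathcal V_\varepsilon\to\mathcal V\quad\text{if }\varepsilon\rho^{-5}\to0,\qquad\qquad\mathcal V_\varepsilon\to\mathcal V_*\quad\text{if }\varepsilon\rho^{-5}\to\infty.$$

*The second limit also holds if the infimum is taken over all of $\mathcal O$.*

*Proof.* In the first case, Theorem 1 shows that the true and penalized costs differ by $O(\varepsilon\rho^{-5})$ uniformly on $\mathcal O_\rho$. These classes increase to $\mathcal O$ as $\rho\to0$, which gives the limit.

In the second case, every penalized cost is at least $\mathcal V_*$. Let $t>\mathcal V_*$ and $j_k(x)=\min_{|s|\le k}j(x,s)$. For large $k$ we have $\int_D\min\{0,j_k\}<t$. Using balls joined by thin tubes, we approximate $\{j_k<0\}$ in measure by some $\Omega_0\in\mathcal O$ on which $f$ is non-constant. This gives a step function $w$ with $\int_{\Omega_0}j(x,w)<t$.

Apply Theorem 3 with small $\tau$. Its domains have penalized cost below $t$, and they belong to $\mathcal O_\rho$ as soon as $\rho\le\kappa\varepsilon^{1/5}$. ∎

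*Remark 3.* Let $0\le f\le1$ be continuous and non-constant, so that $0\le y_\Omega\le1$. For the convex integrand $j=(s-2)^2-1$ we get $\mathcal V=0$ and $\mathcal V_*=-\operatorname{meas}D$. For $j=s$ we get $\mathcal V=0$ and $\mathcal V_*=-\infty$.

*Remark 4.* In [NT08] the level function is not normalized, and the penalty contains $(\nabla y\cdot\nabla g)^2$. Replacing $g$ by $tg$, $t>0$, keeps the domain and changes $\varepsilon$ into $\varepsilon/t^2$. Suppose all smooth nondegenerate level functions of domains in $\mathcal O$ are admitted. Then, under the hypotheses of Corollary 1, the penalized design problem has the value $\mathcal V_*$ for every fixed $\varepsilon>0$.

## 5 Conclusions

For continuous non-constant loads, the formulation (3), (4) approximates the Neumann problem uniformly on $\mathcal O_\rho$ exactly when $\varepsilon=o(\rho^5)$. If $\varepsilon\rho^{-5}\to\infty$, a search over shapes can drive the penalized state to any target. The optimal values in Corollary 1 then converge to a number that does not involve the state equation.

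A minimum length scale, tied to the penalty parameter by this fifth power law, restores convergence. Our examples have unbounded perimeter, so they do not determine the threshold under an additional perimeter constraint.
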